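# The Phase Diagrams of Infinite Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally finite Markov logic network (MLN) over an infinite Herbrand universe has at least one Gibbs measure, and only one if its weights are small. This paper determines what else can happen as the weights vary. Let the clauses share $k$ real weights, and call the resulting family of sets of Gibbs measures the phase diagram. We show that, up to homeomorphisms that fix the weights and are affine on measures, the phase diagrams are exactly the effectively closed families of non-empty Choquet simplices that reduce to a point near the origin. Each is realized, without hard constraints, by a translation-invariant finite-range pair interaction on the orthant $\mathbb N^{10}$ with free boundary conditions. In particular, the possible uniqueness regions are exactly the $\Pi^0_2$ neighborhoods of the origin. We also characterize the lower and upper probabilities of a ground atom on any compact rational box of weights that excludes the origin. On such a box, every computable function into $(0,1)$ is the exact probability of an atom in an MLN whose measure is unique at all weights.

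## 1 Introduction

Markov logic separates a model into a knowledge base and a vector of weights (Richardson & Domingos, 2006). The knowledge base is usually fixed first, and the weights are then learned. It is therefore basic to ask how the meaning of a knowledge base depends on its weights. In a finite domain there is one distribution, and it varies analytically.

Singla and Domingos (2007) gave a semantics for infinite Herbrand domains using Gibbs measures. For locally finite MLNs they proved that a measure exists, that it is unique for small weights, and that the measures form a convex set whose extreme points are the phases of the system. They asked for further uniqueness conditions and for a finer analysis of these sets. They also singled out the non-unique MLNs that go beyond the regular lattices of statistical physics.

In this paper we describe all the ways in which these sets can vary, when the clauses of a locally finite MLN share $k$ real weights. The sets are non-empty simplices, they are single points for small weights, and their graph is effectively closed. We prove that every family with these three properties occurs, up to isomorphism (Theorem 2). For example, there is a one-weight MLN whose measure is unique exactly when $|w|<1$ or $w$ is irrational. Another one-weight MLN passes through every metrizable Choquet simplex as its weight varies. On a compact rational box away from the origin, the probability of a query atom can also be prescribed exactly (Theorem 3).

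None of this requires an irregular model. Our MLNs have the same form as the semi-infinite lattice that Singla and Domingos use to illustrate non-uniqueness: one constant, one successor function, and two-literal clauses repeated at every site. We use ten dimensions and many predicates. The boundary of the lattice is essential, and we make no claim about $\mathbb Z^d$.

We first review the necessary background. We then define phase diagrams and derive the three necessary conditions. Next we prove that they suffice, and extend the result to query probabilities. We close with a discussion of earlier work.

## 2 Background

### 2.1 Infinite MLNs

A *knowledge base* is a tuple $\mathbf K=(\mathbf K_1,\dots,\mathbf K_k)$ of finite sets of clauses. For $w\in\mathbb R^k$, every clause in $\mathbf K_i$ receives weight $w_i$. (Singla and Domingos split the weight of a formula among its clauses. Reading $\mathbf K_i$ as one formula only rescales $w_i$.) Interpretations are Herbrand. Each ground atom is a variable, with values written $\pm1$, and each true ground clause adds its weight to the potential. $\mathbf K$ is *locally finite* if each ground atom shares ground clauses with only finitely many others.

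We also use general *local* potentials. In these, each term involves finitely many binary variables and each variable occurs in finitely many terms. A *Gibbs measure* is one under which each finite set of variables, given all the others, has law proportional to the exponential of the sum of the terms that meet it. We need two facts from Georgii (1988).

* The Gibbs measures form a non-empty compact Choquet simplex (Chapter 4 and Theorem 7.26).
* There is only one if
$$\sup_X\sum_{V\ni X}(|V|-1)(\max\Phi_V-\min\Phi_V)<2,\tag{1}$$
where $\Phi_V$ is the term on the set $V$ (Theorem 8.7 and Proposition 8.8).

**Lemma 1.** *Let $P_1,P_2,\dots$ be disjoint finite sets of variables, no two of which meet the same term of a local potential. Sum out each $P_j$, replacing the terms that meet it by $\log\sum_{P_j}\exp(\text{their sum})$. Then restriction is a bijection between the old and the new Gibbs measures.*

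*Proof.* Under an old Gibbs measure, the $P_j$ are conditionally independent given the remaining variables, with laws determined by their own terms. Thus the measure is a canonical extension of its restriction. Take a finite set $X$ of remaining variables, together with finitely many $P_j$ that include all those adjacent to $X$. The old conditional law on this union is the new conditional law on $X$ times the conditional laws of these $P_j$. Every finite set lies in such a union. Hence a measure is Gibbs for the new potential iff its extension is Gibbs for the old one. $\square$

### 2.2 Simplices and Computability

Let $\mathbb I=[0,1]^{\{1,2,\dots\}}$, with $\|x\|=\sum_i2^{-i}|x_i|$. A compact convex subset of $\mathbb I$ is a *(Choquet) simplex* if each of its points is the barycenter of exactly one probability measure on its extreme points. Every metrizable simplex is an inverse limit of finite-dimensional simplices under affine surjections (Lazar & Lindenstrauss, 1971). Conversely, every inverse limit of finite-dimensional simplices is a simplex (Goodearl, 1986, Chapter 11).

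A *rational point* of $\mathbb I$ has finitely many non-zero coordinates, all rational. A *rational affine function* has rational coefficients and involves finitely many coordinates. On a compact convex set, these functions are uniformly dense in the continuous affine functions (Alfsen, 1971, Corollary I.1.5). A *box* is a product of compact rational intervals in $\mathbb R^k$.

A set is *effectively open* if it is the union of a computable sequence of basic open sets, and *effectively closed* if its complement is effectively open. It is $\Pi^0_2$ if it is the intersection of a computable sequence of effectively open sets. Computable real functions are meant in the usual sense, and are continuous (Weihrauch, 2000).

By compactness, if a strict inequality between computable functions holds throughout a bounded effectively closed subset of $\mathbb R^k\times\mathbb I$, this can be verified in finite time. So a finite object specified by such inequalities can be found *by search* whenever it exists. For the same reason, projecting away a factor $[0,1]$ or $\mathbb I$ preserves effective closedness.

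### 2.3 The Ising Model

The ferromagnetic Ising model on a finite graph has weights $\exp(\beta\sum_{uv}\sigma_u\sigma_v)$, with $\beta\ge0$. By Griffiths' inequalities, its correlations $\langle\prod_{v\in A}\sigma_v\rangle$ are non-negative. They do not decrease when $\beta$ grows, edges are added, or spins are fixed to $+1$.

On boxes increasing to $\mathbb Z^2$ with free boundary, the model converges to $(\mu^++\mu^-)/2$ (Aizenman, 1980; Higuchi, 1981). Here $\mu^-$ is the spin flip of $\mu^+$. The measure $\mu^+$ is translation invariant and tail trivial, with mean spin
$$m(\beta)=(1-\sinh^{-4}2\beta)^{1/8}\ \text{ if }\sinh2\beta>1,\qquad m(\beta)=0\ \text{ otherwise}$$
(Georgii, 1988, Section 6.2).

Finally, $\langle\sigma_u\sigma_v\rangle$ is the probability that $u$ and $v$ are joined by open edges in the associated random-cluster model. In that model each edge is open with probability at least $\tanh\beta$, whatever the states of the others (Grimmett, 2006).

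## 3 Phase Diagrams

### 3.1 Definition

We identify a measure with a point of $\mathbb I$ by listing the probabilities of all assignments to finite sets of atoms.

**Definition 1.** *A* diagram *is a closed set $D\subseteq\mathbb R^k\times\mathbb I$ whose fibers $D_w=\{x:(w,x)\in D\}$ are convex. An* isomorphism *of diagrams is a homeomorphism that preserves $w$ and is affine on each fiber. The* phase diagram *of $\mathbf K$ is the diagram whose fiber at $w$ is the set $\mathcal G_{\mathbf K}(w)$ of Gibbs measures.*

An isomorphism preserves the phases, their mixtures, and the way they merge as the weights move. Since $\mathbb I$ is compact, any continuous bijection between diagrams that preserves $w$ is a homeomorphism.

**Definition 2.** *A diagram is* admissible *if its fibers are non-empty simplices, its fibers over some neighborhood of $0$ are single points, and it is effectively closed.*

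**Definition 3.** *A* lattice knowledge base of dimension $d$ *has one constant $\mathtt 0$, one unary function $\mathtt s$, and finitely many $d$-ary predicates. Each clause consists of a literal on an atom $\mathtt P(\mathbf x)$ and at most one other literal, on an atom $\mathtt P'(\mathbf x+\mathbf a)$. Here $\mathbf a\in\mathbb N^d$, and $\mathbf x+\mathbf a$ stands for $(\mathtt s^{a_1}(x_1),\dots,\mathtt s^{a_d}(x_d))$ with distinct variables $x_i$.*

Such a knowledge base is locally finite. It is a translation-invariant finite-range pair interaction, with finitely many spins per site, restricted to $\mathbb N^d$ with free boundary conditions.

### 3.2 Necessary Conditions

**Theorem 1.** *The phase diagram of a locally finite knowledge base is admissible.*

*Proof.* The fibers are non-empty simplices by Section 2.1.

Each infinite-domain variable of a clause that has groundings occurs in all its literals. Otherwise, varying that variable would give one atom infinitely many neighbors. A ground atom matches a given literal for at most one value of these variables. The number of ground clauses containing an atom is therefore bounded, and (1) holds for small $w$.

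Finally, the diagram is defined by additivity and by the conditional laws. By locality, these form a computable list of equations between computable functions of $(w,x)$. $\square$

## 4 Realization

We now prove the converse, in three steps. We describe a diagram by a Markov chain that arrives from infinity. We imitate the chain by an Ising network of bounded degree. We then lay the network out in the lattice.

Throughout, fix a computable sequence of boxes $B_1\subseteq B_2\subseteq\cdots$ whose interiors cover $\mathbb R^k$. Fix a rational $\delta\in(0,1/100]$, and put $\delta_n=\delta\,8^{-n}$. A factor $e^{\pm\eta}$ denotes a number in $[e^{-\eta},e^\eta]$.

### 4.1 From Diagrams to Chains

**Definition 4.** *A* chain *consists of finite sets $A_0=\{\pm1\},A_1,A_2,\dots$, whose sizes are powers of two, and column-stochastic $A_{n-1}\times A_n$ matrices $M_n(w)$ that are continuous in $w$. An* entrance law *at $w$ is a sequence of distributions $p_n$ on $A_n$ with $p_{n-1}=M_n(w)p_n$. The entrance laws form a diagram $\mathcal E(M)$.*

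Stochastic matrices do not increase $\ell^1$ distances. So if distributions $\pi_n$ satisfy $\sum_n\|\pi_{n-1}-M_n\pi_n\|_1<\infty$, there is an entrance law with
$$p_n=\lim_jM_{n+1}\cdots M_j\pi_j,\qquad \|p_n-\pi_n\|_1\le\sum_{j>n}\|\pi_{j-1}-M_j\pi_j\|_1.\tag{2}$$
For the same reason, two entrance laws with $\|p_n-p'_n\|_1\to0$ are equal.

**Lemma 2.** *Let $D$ be admissible. There are a computable chain $M$, computable rational points $q_a$ for $a\in A_n$, $n\ge1$, and for each $w$ a set of* active *states, with the following properties. Write $\psi(p)=\sum_ap(a)q_a$.*

1. *The map $(p_n)\mapsto\lim_n\psi(p_n)$ is an isomorphism from $\mathcal E(M)$ to $D$.*
2. *For $w\in B_n$, every column of $M_{n+1}$ is supported on active states, and $\|\psi(M_{n+1}(\cdot,a))-q_a\|\le\delta_n$ for every active $a\in A_{n+1}$.*
3. *If $\alpha$ is rational and $\alpha<x_1<1-\alpha$ on the fibers over a box $B\subseteq B_1$, we may require the same of $q_a$ for each $a\in A_1$ that is active at some $w\in B$.*

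*Proof.* A *constraint* is a box $V$ together with a convex open set $O\subseteq\mathbb I$, given by finitely many computable strict inequalities, such that $D_w\subseteq O$ for all $w\in V$. We can enumerate the constraints in which $O$ is a rational half-space. If $x\notin D_w$, then by separation one of these has $w\in V$ and $x\notin\overline O$.

An *$\varepsilon$-chart* consists of a box $V$, rational points $q_1,\dots,q_r$, and rational affine functions $f_1,\dots,f_r$ with sum $1$, such that $V$ and
$$O=\Big\{x:\ f_i(x)>0\text{ for all }i,\ \ \Big\|\sum_if_i(x)q_i-x\Big\|<\varepsilon\Big\}$$
form a constraint. The chart *respects* a constraint $(V',O')$ if $V\cap V'=\emptyset$ or all the $q_i$ lie in $O'$.

Given $w$, $\varepsilon$ and finitely many constraints, some $\varepsilon$-chart respects them all and has $w$ in the interior of its box. To see this, use the inverse limit representation of $D_w$. By compactness, it gives a continuous affine map onto a finite-dimensional simplex whose fibers have diameter below $\varepsilon/2$. Let $f_i$ be the barycentric coordinates of this map, and let $q_i\in D_w$ be preimages of the vertices. Then $x$ and $\sum_if_i(x)q_i$ lie in the same fiber of the map. A small perturbation makes the data rational and the $f_i$ positive on $D_w$. It keeps the $q_i$ in each $O'$ whose box contains $w$. Since $D$ is closed, $O$ contains all nearby fibers. Choose $V$ small enough for this, and to miss the given boxes that do not contain $w$.

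At level $n\ge1$, find by search finitely many $\varepsilon_n$-charts such that:

* the interiors of their boxes cover $B_n$;
* they respect the first $n$ half-space constraints;
* they respect the constraints of all charts of level $n-1$.

For part 3, level 1 also respects $(B,\{\alpha<x_1<1-\alpha\})$.

Choose a computable partition of unity $(\rho_c)$ on $\mathbb R^k$, indexed by the charts $c$ of level $n$, such that for $w\in B_n$ we have $\rho_c(w)>0$ only if $w\in V_c$. The states are the pairs $(c,i)$, and $(c,i)$ is active if $\rho_c(w)>0$. Define a distribution on them by
$$\varphi_n(w,x)(c,i)=\rho_c(w)\,\frac{f_{c,i}(x)^+}{\sum_jf_{c,j}(x)^+}.$$
Pad $A_n$ to a power of two with inactive states of probability zero.

The denominator is at least $1$. So we can compute a Lipschitz constant $L_n$ for $x\mapsto\varphi_n(w,x)\in\ell^1$ that is valid for all $w$. We choose $\varepsilon_n\le\delta_n/(1+\max_{j<n}L_j)$. Let $M_1$ have uniform columns, and set $M_{n+1}(w)(\cdot,a)=\varphi_n(w,q_a)$.

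Fix $w\in B_n$ and drop it from the notation. Let $O_n\supseteq D_w$ be the intersection of the sets $O_c$ of level $n$ with $\rho_c(w)>0$. On this convex set, $\varphi_n$ is affine and $\|\psi\varphi_n(x)-x\|\le\varepsilon_n$. The set contains $q_a$ for each active $a\in A_{n+1}$. This gives part 2. It also shows that every $p$ supported on active states of $A_{n+1}$ satisfies
$$\psi(p)\in O_n,\qquad M_{n+1}p=\varphi_n(\psi(p)).\tag{3}$$

Let $(p_n)$ be an entrance law. It is supported on active states, so (3) gives $\|\psi(p_n)-\psi(p_{n+1})\|\le\varepsilon_n$ for large $n$. Thus $x=\lim\psi(p_n)$ exists, is affine in $p$, and is continuous in $(w,p)$. It lies in the closure of every enumerated half-space whose box contains $w$, so $x\in D_w$. Also
$$\|p_n-\varphi_n(x)\|_1\le L_n\sum_{j>n}\varepsilon_j\le\delta_n,$$
so $x$ determines $p$.

Conversely, let $x\in D_w$. By (3), $\|M_{n+1}\varphi_{n+1}(x)-\varphi_n(x)\|_1\le L_n\varepsilon_{n+1}\le\delta_{n+1}$ for large $n$. Then (2) gives an entrance law with $\|p_n-\varphi_n(x)\|_1\to0$, and so $\psi(p_n)\to x$. $\square$

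### 4.2 From Chains to Networks

Fix computable functions $\beta\ge0$ and $h_0,\dots,h_k$ on $\mathbb R^k$, which Section 4.3 will supply. Write $m=m(\beta(w))$, and put
$$R=\{w:m>0\},\qquad R_n=\{w\in B_n:m\ge1/(n+1)\}.$$
Fix a set $W\supseteq R$. We assume:

**(A)** On $R$ we have $h_0>0$, and $b(w)=(m\tanh h_0,\dots,m\tanh h_k)$ is injective.

A *network* is a graph of degree at most five, with signed edges and with labels from $\{0,\dots,k\}$ on some vertices. An edge $e=uv$ contributes the term $\pm\beta_e(w)\sigma_u\sigma_v$, where $\beta_e$ is its *strength*. A vertex $v$ with label $\ell$ contributes $h_\ell(w)\sigma_v$.

Bounded degree limits how tightly one spin can be controlled. However, the phase of a large block acts as a spin with any number of connections. This is the idea behind the gadgets of Sly (2010).

**Lemma 3.** *Given $r\ge1$ and rational $\eta,\beta_{\max}>0$, one can find a square grid with $r$ marked vertices such that, for all $\beta\in[0,\beta_{\max}]$, their joint law in the Ising model is*
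$$e^{\pm\eta}\ \frac12\sum_{s=\pm1}\prod_{t=1}^r\frac{1+m(\beta)s\sigma_t}2.\tag{4}$$

*Proof.* The mixture in (4) has correlation $m^{|A|}$ on even sets $A$ and $0$ on odd sets. Odd correlations also vanish in the grid. Fix finitely many values of $\beta$. Place the marks in $\mathbb Z^2$ one at a time, each far from the previous ones, and then take a large grid around them. By Section 2.3, all even correlations come arbitrarily close to $m^{|A|}$ at these values.

Correlations are monotone in $\beta$, and $m$ is continuous. A fine enough set of values therefore gives uniform approximation. The mixture is bounded below, since $m(\beta_{\max})<1$, so the relative error is also small. The grid can be found by search. $\square$

A *macro network* consists of finitely many *macro spins*, each owning finitely many *terminals*. Some terminals have labels, and some are matched by signed edges to terminals of other macro spins. Its weight is the product of the label factors, the edge factors at strength $\beta$, and a factor $(1+ms\sigma_t)/2$ for each terminal $t$ with owner $s$. For an assignment $y$ to designated *boundary* macro spins, let $T(w,y)$ be the sum of this weight over all other variables.

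**Lemma 4.** *Let $f(w,y)>0$ be computable and let $\eta>0$ be rational. One can find a macro network with $T(w,y)=e^{\pm\eta}c(w)f(w,y)$ for all $w\in R_n$, where $c(w)>0$ does not depend on $y$.*

*Proof.* Sum out the terminals. An edge gives its two owners the coupling $\pm J'$, where $J'=\operatorname{artanh}(m^2\tanh\beta)$. A label $\ell$ gives its owner the field $\operatorname{artanh}(m\tanh h_\ell)$. On $R_n$, both $J'$ and the field of label $0$ have positive lower bounds. A macro spin with one labeled terminal is a coin of mean $b_\ell(w)$, and one with no label is a fair coin.

Scale $f$ to be at most $1$ on $R_n$. By (A) and Tietze's theorem, $f(w,y)=\tilde f(b(w),y)$ on $R_n$, for a continuous $\tilde f$ on the cube $[-1,1]^{k+1}$ with values in $[0,1]$. Consider a Boolean circuit that reads $y$ and many coins of each kind. It computes their empirical means $\hat b$, and uses fair coins to accept with probability close to $\tilde f(\hat b,y)$. By Chebyshev's inequality, its acceptance probability can be made uniformly close to $f$. As $f$ is bounded below on $R_n$, the relative error is also small.

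Give each AND or NOT gate a macro spin. Add up the following penalties:

* $4(uv-2uz-2vz+3z)$ for a gate $z=u\wedge v$, in $0/1$ notation;
* $1+ss'$ for a gate $s'=\neg s$;
* $1-s$ for the output $s$.

The sum is a non-negative quadratic polynomial in the spins with integer coefficients. It vanishes exactly on correct accepting computations. Multiply its linear terms by a new macro spin $s_*$. Using parallel edges, add $-pJ'$ times the resulting polynomial to the potential, up to a constant. Give $s_*$ a further $p^2$ terminals with label $0$.

As the integer $p$ grows, configurations with $s_*=-1$ or with positive penalty become negligible, uniformly on $R_n$. What remains is the acceptance probability, times a factor that depends only on $w$. The network can be found by search, by testing that $\log(T/f)$ varies with $y$ by less than $\eta$. $\square$

It is tempting to approximate each $M_n$ by a macro network and concatenate the results. This is not enough. Even a summable error in the potential reweights the phases, and reweighting can change the affine type of a simplex (Thomsen, 2018, Example 4.2). Each round of our construction therefore computes the distortion left by the earlier rounds and cancels it.

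**The construction.** Encode $A_n$ by a set $Y_n$ of macro spins. Round $0$ creates one terminal $Q$, owned by the single spin in $Y_0$, and sets $Z_0=1$. Round $n\ge1$ has four steps.

1. Receive a computable matrix $M_n$, which may depend on the earlier rounds. Let $\tilde M_n$ be its mixture with the uniform matrix, in proportions $1-\delta_n$ and $\delta_n$.
2. By Lemma 4, find a macro network $G_n$ with boundary $Y_{n-1}\cup Y_n$ such that
$$T(y',y)=e^{\pm\delta_n}c_n(w)\,\tilde M_n(y',y)/Z_{n-1}(y')\qquad\text{on }R_n.\tag{5}$$
Add its terminals, labels and edges to the network.
3. All terminals of the macro spins of $G_n$ outside $Y_n$ are now known. For each of these spins that has terminals, add a grid from Lemma 3 whose marked vertices are those terminals. Choose the errors to total at most $\delta_n$ on $B_n$.
4. Receive computable strengths $\beta_e$ for the new edges, and compute the function $Z_n$ defined below.

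Each edge of round $n$ has its ends among the vertices of rounds $n-1$ and $n$. We call the strengths *accurate* if, for every $n$,
$$\sum_{e\text{ of round }n}|\beta_e-\beta|\le\delta_n\qquad\text{on }W\cap B_n.\tag{6}$$

To define $Z_n$, consider the grid of a macro spin $s$ in isolation, with its actual strengths. Write the law of its terminals as $\exp(\epsilon_s)$ times the mixture in (4). The *augmented system* has the terminals and the macro spins as its variables. Its factors are the $\exp(\epsilon_s)$ and the factors of all the $G_n$, with actual strengths, together with the ownership factor of $Q$.

Let $\Lambda_n$ consist of $Q$ and the variables of $G_1,\dots,G_n$ other than $Y_n$. Let $F_n(\lambda,y)$ be the product of the factors that meet $\Lambda_n$, omitting $\exp(\epsilon_s)$ for $s\in Y_n$. It depends on $\Lambda_n$ and $Y_n$ only, and is known after round $n$. Set
$$Z_n(y)=\sum_\lambda F_n(\lambda,y),\qquad \nu_n(\lambda\mid y)=F_n(\lambda,y)/Z_n(y).$$

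**Lemma 5.** *Suppose the strengths are accurate. Then over $R$ the phase diagram of the network is isomorphic to $\mathcal E(M)$. If $\mu$ corresponds to $(p_n)$, then $\mu(Q=1)=\lim_n\sum_yp_n(y)\nu_n(Q=1\mid y)$. For $w\in W\setminus R$ the Gibbs measure is unique.*

*Proof.* The network and the augmented system reduce to the same system on the terminals. By Lemma 1 we may work with the augmented system.

Changing the strengths in a grid by a total of $\eta$ changes its law by a factor $e^{\pm2\eta}$. So on $W\cap B_n$, the $\epsilon_s$ of the grids of round $n$ and the errors on the edges of $G_n$ total at most $3\delta_n$. Hence $F_n$ equals $e^{\pm3\delta_n}F_{n-1}$ times the weight of $G_n$.

Now sum out the non-boundary variables of $G_n$, apply (5), and normalize. On $R_n$, the marginal of $\nu_n(\cdot\mid y)$ on $\Lambda_{n-1}\cup Y_{n-1}$ is $e^{\pm8\delta_n}\nu_{n-1}(\lambda'\mid y')\tilde M_n(y',y)$. Therefore
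$$\sum_{\lambda',y'}\big|\nu_n(\lambda',y'\mid y)-\nu_{n-1}(\lambda'\mid y')M_n(y',y)\big|\le11\delta_n\qquad\text{on }R_n.\tag{7}$$

Let $\mu$ be a Gibbs measure, and let $\pi_n$ be its law on $Y_n$. The factors omitted from $F_n$ multiply to $e^{\pm3\delta_{n+1}}$. So the law of $\Lambda_n$ given all other variables is $e^{\pm6\delta_{n+1}}\nu_n(\cdot\mid Y_n)$, and
$$\big\|\mu|_{\Lambda_n\cup Y_n}-\pi_n\otimes\nu_n\big\|_1\le\delta_n\qquad\text{on }W\cap B_n.\tag{8}$$
If $m=0$, then $\nu_n$ does not depend on $y$. Since the $\Lambda_n$ exhaust the variables, (8) gives uniqueness on $W\setminus R$.

On $R_n$, (7) and (8) give $\|\pi_{n-1}-M_n\pi_n\|_1\le12\delta_n$. Thus (2) assigns an entrance law $p$ to $\mu$. This map is affine. It is continuous in $(w,\mu)$, because the convergence in (2) is uniform over each $R_j$. By (8), $\mu$ is the limit of $p_n\otimes\nu_n$. This proves injectivity and the formula for $Q$.

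Finally, let $p$ be any entrance law at $w\in R$. By (7), for large $n$ the measure $p_n\otimes\nu_n$ restricts to within $11\delta_n$ of $p_{n-1}\otimes\nu_{n-1}$. These measures therefore converge to a measure $\mu$ with $\|\pi_n-p_n\|_1\to0$. For a fixed finite set and large $n$, the set lies in $\Lambda_n$ and all factors meeting it occur in $F_n$. So $p_n\otimes\nu_n$ has the required conditional law on that set. By locality this passes to the limit, and $\mu$ is a Gibbs measure that maps to $p$. $\square$

### 4.3 From Networks to Lattices

The network is irregular, and its edges take a long time to compute. We will let the coordinates of a lattice site be the counters of a machine, and let each edge follow the computation of its own endpoints. A path of bonds would lose all correlation on the way. We therefore thicken the path into a square.

**Definition 5.** *An* $L$-wire *is a finite graph that contains a grid $\{0,\dots,T\}^2$ with $T>4L$. Its* ends *are $o=(0,0)$ and $o'=(T,T)$. Vertices within grid distance $4L$ of an end must meet only grid edges.*

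**Lemma 6.** *There are a constant $C$ and a computable non-decreasing function $t:[0.9,1]\to[0,1]$, with $t(1)=1$, such that the following holds. In the Ising model on any $L$-wire, with coupling $\operatorname{artanh}\theta$ and $0.9\le\theta<1$,*
$$|\langle\sigma_o\sigma_{o'}\rangle-t(\theta)|\le C2^{-L}.$$

*Proof.* We may assume $L\ge1$. Let $\xi_L(\theta)$ be the mean spin at $(0,0)$ in $\{0,\dots,2L\}^2$ when the spins with $\max(i,j)=2L$ are fixed to $+1$. Griffiths' inequalities give $\langle\sigma_o\sigma_{o'}\rangle\le\xi_L^2$.

For a lower bound, delete everything but the grid and pass to the random-cluster model. A *barrier* at $o$ is an open path in $\{L\le\max(i,j)\le2L\}$ that joins the two sides of the grid through $o$. Define barriers at $o'$ symmetrically. Consider three events: there is a barrier at $o$, there is a barrier at $o'$, and an open path joins the two corner squares of side $L$.

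If any of them fails, planar duality gives a self-avoiding dual path across $\ell\ge L$ closed edges that starts within distance $4\ell$ of an end. (For the third event, the dual path joins the bottom or right side to the left or top side.) The three failure probabilities thus total at most
$$\sum_{\ell\ge L}O(\ell^2)\,(3(1-\theta))^\ell\le C2^{-L}.$$

Condition on the outermost barriers at both ends. The edges they enclose form two independent random-cluster models, each wired along its barrier. The probability that an end is joined to its barrier is its mean spin when the barrier is fixed to $+1$. By Griffiths' inequalities, this is at least $\xi_L$. An open path between the corner squares meets both barriers. Hence
$$\xi_L^2-C2^{-L}\le\langle\sigma_o\sigma_{o'}\rangle\le\xi_L^2.$$

The $\xi_L$ decrease with $L$; let $t=\lim\xi_L^2$. Applying these bounds to arbitrarily large grids shows that $t$ lies in the same interval. The properties of $t$ follow from those of $\xi_L$ and this uniform rate. $\square$

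Extend $t$ by the constant $t(0.9)$ below $0.9$. Fix an integer $r\geq1$ with $0.9^{2r+4}<1/6$. For an integer $N\ge1$, define
$$J=\frac N2\sum_{i=1}^k\log\cosh w_i,\qquad\theta=\tanh J,\qquad\tanh\beta=\theta^{2r+4}t(\theta)^4.\tag{9}$$
Put $h_0=J$, $h_i=w_i/2$ for $i\ge1$, and $W=\{w:\theta\ge0.9\}$.

We have $R\subseteq W$, since $m>0$ requires $\tanh\beta>\sqrt2-1$. Assumption (A) also holds. On $R$, the quantity $b_0=m\theta$ is a strictly increasing function of $\theta$. It thus determines $m$, and then $b_i$ determines $w_i$. Finally, as $N\to\infty$, we have $m\to1$ uniformly outside any neighborhood of $0$.

**Lemma 7.** *Suppose an algorithm supplies the matrices $M_n$. Then there are a lattice knowledge base of dimension $10$ and a run of the construction, with accurate strengths satisfying $0\le\tanh\beta_e\le\theta^{2r+4}$, such that the vertices of the network are ground atoms and restriction to them is an isomorphism of phase diagrams.*

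*Proof.* We describe the layout first, and afterwards the programs that drive it.

*Bonds.* For each $i\le k$, take $N$ fresh predicates $\mathtt H$. For each of them, put into $\mathbf K_i$ the four clauses of
$$\mathtt H(\mathbf x)\Leftrightarrow\mathtt P(\mathbf x+\mathbf a),\qquad\mathtt H(\mathbf x)\Leftrightarrow\mathtt P'(\mathbf x+\mathbf a').$$
Summing out one $\mathtt H$ atom gives a factor proportional to $\cosh(w_i(\sigma+\sigma')/2)$. Altogether, the other two atoms receive the coupling $J$. We call this a *bond*. Negating $\mathtt P'$ gives coupling $-J$. Replacing the second equivalence by the unit clause $\mathtt H(\mathbf x)$ gives the field $J$. A unit clause in $\mathbf K_i$ gives the field $w_i/2$.

A family of bonds can be confined to the face where the coordinates in a set $I$ vanish, because
$$\mathbf 1[\mathbf x_I=0]=\sum_{I'\subseteq I}(-1)^{|I'|}\,\mathbf 1[x_l\ge1\text{ for all }l\in I'].$$
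The term for $I'$ is obtained by adding the indicator vector of $I'$ to both $\mathbf a$ and $\mathbf a'$. By Lemma 1, we may work with these bonds and fields from now on.

*Machines.* Every partial computable $f:\mathbb N\to\mathbb N$ is computed by a three-counter program $P$, obtained effectively from an index for $f$. (Two counters compute on exponentially coded numbers, by Minsky (1967, Chapter 14), and a third serves for coding and decoding.) We wrap $P$ in the following machine, which has counters $x,c_1,\dots,c_6$ and an instruction *emit*.

1. While $x>0$, move a unit from $x$ to $c_1$ in one step. This is a loop at the initial state $q_0$, and no other rule enters $q_0$.
2. Empty $c_3,\dots,c_6$ and increment $c_2$. Copy $c_1$ to $c_4$ and $c_2$ to $c_3$, through $c_5$, which is left empty.
3. Run $P$ on $c_4,c_5,c_6$, decrementing $c_3$ before each instruction. If $c_3$ runs out, go to line 2.
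4. When $P$ stops, empty its output counter, emitting once per unit. Then halt.

Started with $x=u$ and the other counters zero, the machine emits $f(u)$ times and halts with $c_1=u$, provided $f(u)$ is defined. If $f$ is total, the machine halts from *every* configuration. Indeed, each line terminates, so the machine either halts or reaches the start of line 2. From there it retries one fixed input with increasing time bounds.

*Wires.* Let $f$ be total. Name the ten coordinates $x,y,c_1,\dots,c_6,i,j$. For each state $q$, take two predicates $\mathtt F_q$ and $\mathtt B_q$, which coincide for the halting state only. For each machine step $\mathbf c\to\mathbf c'$, create the bonds
$$\mathtt F(\mathbf c;y,i,j)\sim\mathtt F(\mathbf c';y',i+1,j),\qquad\mathtt F(\mathbf c;y,i,j)\sim\mathtt F(\mathbf c';y',i,j+1).$$
Here $y'=y+1$ if the step emits, and $y'=y$ otherwise. Create the same bonds for $\mathtt B$, but always with $y'=y$. Each machine rule is a translation, possibly guarded by a zero test. So this takes finitely many families of bonds.

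Attach three quantities to each atom:

* the halting configuration that $\mathbf c$ reaches;
* $i+j$ plus the number of remaining steps;
* $y$, plus the number of remaining emissions in the case of $\mathtt F$.

Bonds preserve all three. Call the set of atoms with given values a *sheet*. Each configuration has finitely many predecessors. Hence each sheet is finite, and can be computed from its three values by backward search.

An *inlet* is an atom $\mathtt F_{q_0}(u,y,0,\dots,0)$, and an *outlet* is an atom $\mathtt B_{q_0}(u,y,0,\dots,0)$. The halting configuration records $u$, so a sheet has at most one of each. The inlet at $(u,y)$ shares its sheet with the outlet at $(u,y+f(u))$.

If the run on $u$ takes $T$ steps, its $\mathtt F$ atoms in this sheet form the triangle $i+j\le T$, and so do its $\mathtt B$ atoms. The two triangles share their long side. They thus form a square grid, with the inlet and outlet at opposite corners. Other runs may merge into this one, but not during the first $u$ steps, by line 1. So the sheet is a $\lfloor u/4\rfloor$-wire.

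*Edges.* Suppose the vertices and edges of a network are named by distinct positive integers. The *class* $\kappa$ of an incident pair $(u,e)$ records:

* the label $\ell$ of $u$, or its absence;
* the position of $e$ among the edges at $u$, in order of creation;
* which end of $e$ the vertex $u$ is;
* a sign, equal to that of $e$ at its first end and $+$ at its second.

There are finitely many classes. Within a class, $u$ and $e$ determine each other. Write $e=f_\kappa(u)$ and $u=g_\kappa(e)$, with value $0$ when there is no such pair. Assume for now that these functions are computable. Build the sheets for each $f_\kappa$, and for each $g_\kappa$ with the coordinates $x$ and $y$ exchanged, using separate predicates.

Take a predicate $\mathtt V_\ell$ with field $h_\ell$ for each label, one with no field for unlabeled vertices, and a predicate $\mathtt E$ with no field. On the face where the last eight coordinates vanish, add the following for each class:

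* a bond from $\mathtt V_\ell(x,0)$ to the $f_\kappa$-inlet at $(x,0)$;
* a bond from $\mathtt E(0,y)$ to the $g_\kappa$-inlet at $(0,y)$;
* a path of $r$ bonds, through fresh predicates, between the two outlets at $(x,y)$. Its first bond carries the sign of $\kappa$.

The two sheets joined at $(x,y)$ are attached to $\mathtt V_\ell(x,0)$ iff $y=f_\kappa(x)$. They are attached to $\mathtt E(0,y)$ iff $x=g_\kappa(y)$, and they are attached to nothing else. Both conditions hold only if $(x,y)$ is a pair of class $\kappa$, or if $x=y=0$.

Identify the vertex $u$, with label $\ell$, with the atom $\mathtt V_\ell(u,0)$. Deleting these atoms leaves only finite components, which we sum out. A component attached to no vertex contributes a constant. A component attached to a single vertex has no fields, so by symmetry it too contributes a constant. Every other component belongs to an edge $e=uv$. Apart from pendant pieces without fields, it consists of $2r+4$ bonds and four wires in series, with inputs $u,e,e,v$. Correlations multiply in series. The edge therefore gets the correct sign, and
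$$\tanh\beta_e=\theta^{2r+4}\prod_{\text{four wires}}\langle\sigma_o\sigma_{o'}\rangle.\tag{10}$$

*Names.* On $B_n$, $\theta$ is bounded away from $1$. By (9), (10) and Lemma 6, there are computable increasing constants $C_n$ such that
$$|\beta_e-\beta|\le C_n\big(2^{-u/4}+2\cdot2^{-e/4}+2^{-v/4}\big)\qquad\text{on }W\cap B_n.$$
Give the vertices and edges of round $n$ fresh names $z>n$, so large that $5C_{n+1}\sum_z2^{-z/4}\le\delta_{n+1}/2$. The edges of round $n$ involve only names from rounds $n-1$ and $n$, each at most five times. This gives (6).

*Programs.* The construction needs the exact strengths (10), and these depend on the programs for $f_\kappa$ and $g_\kappa$. By Kleene's recursion theorem, we may write one program for all these functions that knows its own index, and hence knows all the machines.

On input $z$, the program replays the construction. As soon as the requested pair has been named, it outputs the answer, *before* step 4 of that round. If round $z$ ends without such a pair, it outputs $0$. This is correct, because names from round $n$ exceed $n$. To carry out step 4, it runs the machines on the incident pairs of the round, computes their sheets, and evaluates (10).

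Suppose all rounds before $n$ terminate. Then steps 1–3 of round $n$ terminate, by Lemmas 3 and 4. So the machines halt on the pairs of round $n$, and step 4 terminates as well. By induction every round terminates, and all the $f_\kappa$ and $g_\kappa$ are total. The layout above then realizes the network, with exactly the strengths used to construct it. $\square$

### 4.4 Characterization

**Theorem 2.** *For a diagram $D$ over $\mathbb R^k$, the following are equivalent.*

1. *$D$ is isomorphic to the phase diagram of a locally finite knowledge base.*
2. *$D$ is isomorphic to an admissible diagram.*
3. *$D$ is isomorphic to the phase diagram of a lattice knowledge base of dimension $10$.*

*Proof.* Statement 3 implies 1, and 1 implies 2 by Theorem 1. So let $D$ be admissible. Choose $N$ so large that $D_w$ is a single point for every $w\notin R$. Apply Lemma 7 to the chain from Lemma 2, and call the result $\mathbf K$. Lemmas 2, 5 and 7 give an isomorphism from its phase diagram to $D$ over the open set $R$.

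On $W\setminus R$ the Gibbs measure is unique by Lemma 5. Outside $W$, every strength is below $\operatorname{artanh}(1/6)$. The left side of (1) for the network is then at most $10\operatorname{artanh}(1/6)<2$, so the measure is again unique.

Extend the isomorphism by matching these single points. It is continuous over each $w\notin R$, because $D$ is closed, $\mathbb I$ is compact and $D_w$ is a point. $\square$

**Corollary 1.** *A set $U\subseteq\mathbb R^k$ equals $\{w:|\mathcal G_{\mathbf K}(w)|=1\}$ for some locally finite $\mathbf K$ iff it is $\Pi^0_2$ and contains a neighborhood of $0$. One can take $\mathbf K$ to be a lattice knowledge base of dimension $10$.*

*Proof.* Given $\mathbf K$, let $U_n$ be the union of the interiors of those boxes over which the union of the fibers has diameter below $1/n$. These sets are uniformly effectively open, and their intersection is the uniqueness region. This region contains a neighborhood of $0$ by Theorem 1.

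Conversely, let $U=\bigcap_nU_n$, and put
$$D_w=\Big\{x\in\mathbb I:\ \sum_nx_n\le1,\ \ x_n=0\text{ whenever }w\in U_n\Big\}.$$
This diagram is effectively closed. Its fiber at $w$ is the simplex of probability measures on the compact set $\{n:w\notin U_n\}\cup\{\infty\}$. That simplex is a point iff $w\in U$. $\square$

Besides the example in the introduction, this applies to the Mandelbrot set in $\mathbb R^2$. It also gives a one-weight MLN that, for $|w|\ge1$, has several measures exactly when $w$ is Martin-Löf random. This MLN is unique at every computable weight, and non-unique at almost every large one.

**Corollary 2.** *There is a lattice knowledge base of dimension $10$ with one weight such that every non-empty metrizable Choquet simplex is affinely homeomorphic to $\mathcal G_{\mathbf K}(w)$ for some $w\in[1,2]$.*

*Proof.* Let $S$ be the compact convex set of sequences of column-stochastic matrices of sizes $2^n\times2^{n+1}$. By Section 2.2, every such simplex is the set of entrance laws of a member of $S$, after repeating and padding levels. Map the middle-thirds Cantor set in $[1,2]$ computably onto $S$, and interpolate linearly across the gaps. Extend this map computably to $\mathbb R$ so that all matrices are uniform for $w\le1/2$. The entrance laws of this chain form an admissible diagram. $\square$

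## 5 Query Probabilities

Theorem 2 describes the sets of measures up to isomorphism. A user of an MLN also cares about the numbers it predicts. We now show that the probability of an atom can be prescribed as well. The idea is to add a control bit to each level of the chain, which the next level uses to correct the remaining error.

**Theorem 3.** *Let $D$ be admissible, and let $B$ be a box with $0\notin B$. Suppose that $0<x_1<1$ on the fibers of $D$ over $B$. Then there are a lattice knowledge base of dimension $10$, a ground atom $Q$, and an isomorphism $(w,\mu)\mapsto(w,x)$ from its phase diagram to $D$, such that $\mu(Q=1)=x_1$ whenever $w\in B$.*

*Proof.* By compactness, there is a rational $\alpha\in(0,1/2)$ with $\alpha<x_1<1-\alpha$ over $B$. Take $B_1\supseteq B$, $\delta=\alpha/100$ and $\gamma_n=\alpha8^{-n}$. Choose $N$ as in Theorem 2, and also so large that $m>1-\alpha$ on $B$. Then $B\subseteq R_n$ for all $n\ge1$. Let $M$ be the chain from Lemma 2, including part 3, and let $g(a)$ be the first coordinate of $q_a$.

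We feed the construction a chain $\hat M$ with states $(a,z)\in A_n\times\{\pm1\}$ for $n\ge1$. Write $u_n(\cdot)=\nu_n(Q=1\mid\cdot)$. For $w\in B$ and active $a$, we will maintain
$$|u_n(a,z)-g(a)-z\gamma_n|\le\gamma_n/4.\tag{11}$$
By (7) and the bound $11\delta_n\le\gamma_n/4$, it is enough that $u_{n-1}$ have mean exactly $g(a)+z\gamma_n$ under column $(a,z)$ of $\hat M_n$.

For $a\in A_n$, put
$$v_\pm(a)=\begin{cases}u_0(\pm1)=(1\pm m)/2,&n=1,\\ \sum_{a'}M_n(a',a)\,u_{n-1}(a',\pm1),&n\ge2.\end{cases}$$
On $B$ we have $v_+(a)-v_-(a)\ge\gamma_{n-1}$ for every $a$. For $n=1$ this is because $m>\alpha$. For $n\ge2$ it follows from (11), since the columns of $M_n$ are supported on active states.

For active $a$, the target $g(a)+z\gamma_n$ lies between $v_-(a)$ and $v_+(a)$. For $n=1$, this holds because $v_-<\alpha/2$, $v_+>1-\alpha/2$ and $\alpha<g(a)<1-\alpha$. For $n\ge2$, part 2 of Lemma 2 and (11) give
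$$|v_\pm(a)-g(a)\mp\gamma_{n-1}|\le\gamma_{n-1}/4+2\delta_{n-1}\le\gamma_{n-1}/2.$$

Let $\lambda_n(a,z)$ be the ratio
$$\frac{g(a)+z\gamma_n-v_-(a)}{v_+(a)-v_-(a)},$$
truncated to $[0,1]$. For $w\notin B$, evaluate it at the nearest point of $B$. Column $(a,z)$ of $\hat M_n$ draws a bit that is $+1$ with probability $\lambda_n(a,z)$. For $n\ge2$, it also draws an independent $a'$ from $M_n(\cdot,a)$. This matrix is computable from the earlier rounds and has the required means. So (11) holds for all $n$.

Forgetting the control bits and level $0$ is a continuous, fiberwise affine map from $\mathcal E(\hat M)$ to $\mathcal E(M)$. It is onto: lift $p_n$ arbitrarily, push the lift down the chain, and take a limit point as $n\to\infty$.

It is also injective. Suppose two entrance laws have the same image, and let $d_n(a)$ be their difference at $(a,+1)$. For $n\ge2$,
$$d_{n-1}(a')=\sum_aM_n(a',a)\,d_n(a)\,\big(\lambda_n(a,+1)-\lambda_n(a,-1)\big).$$
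The last factor is at most $2\gamma_n/\gamma_{n-1}=1/4$ in absolute value. Hence $\|d_{n-1}\|_1\le\|d_n\|_1/4$, and all the $d_n$ vanish.

The proof of Theorem 2 now gives the knowledge base and the isomorphism. For $w\in B$, Lemma 5 and (11) give $\mu(Q=1)=\lim_n\sum_ap_n(a)g(a)=x_1$. $\square$

**Corollary 3.** *Let $B$ be a box with $0\notin B$, and let $g_-\le g_+$ be functions from $B$ to $(0,1)$. They are the least and greatest probabilities of a ground atom over $\mathcal G_{\mathbf K}(w)$, for some locally finite $\mathbf K$, iff the set*
$$S=\{(w,p):w\in B,\ g_-(w)\le p\le g_+(w)\}$$
*is effectively closed. If in addition $g_-=g_+$, then $\mathbf K$ can be chosen to have a unique measure for every $w\in\mathbb R^k$.*

*Proof.* For necessity, $S$ is a projection of the phase diagram over $B$. For sufficiency, let $\bar w$ be the point of $B$ nearest to $w$. Let $\chi:\mathbb R^k\to[0,1]$ be computable, equal to $1$ on $B$ and to $0$ near the origin. Apply Theorem 3 to the admissible diagram
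$$D_w=\{(\chi(w)p,0,0,\dots):(\bar w,p)\in S\}.\qquad\square$$

In particular, every computable $g:B\to(0,1)$ is the probability of an atom in an MLN that never has more than one measure. The function $g$ may be nowhere differentiable. Uniqueness alone therefore does not guarantee the derivatives that gradient-based learning relies on.

## 6 Related Work

Theorem 1 is essentially the content of Singla and Domingos (2007), with the observation on computability added. Among other infinite relational models, Jaeger (1998) studied decidability of queries, and Pfeffer and Koller (2000) observed non-uniqueness. Koponen (2025) studies a different limit, in which finite domains grow. None of these gives a converse like Theorem 2.

It is known that uniqueness need not be monotone in a parameter. Schonmann and Tanaka (1998) and Brightwell, Häggström and Winkler (1999) give examples on decorated trees and lattices. Fernández and Slawny (1989) construct ferromagnets with many transitions. These are particular models, whereas Corollary 1 describes all uniqueness regions in its class.

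The closest results concern equilibrium states of operator algebras. Following Bratteli, Elliott and Kishimoto (1986), Elliott and Thomsen (2021) and Elliott and Sato (2022) realize general one-parameter bundles of simplices by flows on C\*-algebras. Our notion of isomorphism is theirs. Thomsen (2018) uses projective systems of matrices and approximate intertwining, and these ideas underlie Section 4.1. Those flows are not required to come from bounded local interactions, or to have a finite description. Here finitely many clauses, repeated at every site, must produce the whole diagram.

Computation has also been embedded in translation-invariant models at or near zero temperature. Gayral, Sablik and Taati (2023) characterize sets of zero-temperature limits by computability conditions. Bausch, Cubitt and Watson (2021) show that quantum ground-state phase diagrams can be uncomputable. Our results concern all Gibbs measures at all finite weights.

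Several of our tools are borrowed. Using the phase of a block as a spin follows Sly (2010). Simulating gates by pair interactions is standard (see De las Cuevas & Cubitt, 2016). The coin circuit in Lemma 4 is an approximate Bernoulli factory (Keane & O'Brien, 1994). Computing forward and then backward is due to Bennett (1973). Restarting with larger time bounds is a standard way to make a machine halt from all configurations. Gamarnik (2002) used the faces of an orthant as zero tests, in the setting of random walks.

## 7 Conclusion

We characterized the phase diagrams of locally finite MLNs with shared weights, up to isomorphism. Beyond existence, simplex structure and uniqueness for small weights, the only restriction is effective closedness. Every such diagram already occurs on a regular semi-infinite lattice. On boxes away from the origin, we also characterized the probabilities of a query atom.

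The knowledge bases we construct are large, and we have not tried to minimize their dimension. In dimension one the measure is always unique, so the least sufficient dimension lies between two and ten. Other open questions are which diagrams occur on $\mathbb Z^d$, where there is no boundary to exploit, and which query probabilities occur near zero weight.
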